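# BOOTSTRAP TESTS FOR COMMON FUNCTIONAL PRINCIPAL COMPONENTS: A PROOF BY ONE RANDOM PROJECTION

Claude

*Autonomous unpublished manuscript*

Benko, Härdle and Kneip (2009) showed that the bootstrap can calibrate tests comparing the means, eigenfunctions, eigenvalues and eigenspaces of two independent functional samples. We give a short, self-contained proof of their theorem. It applies to fully observed i.i.d. curves with a finite fourth moment, provided the eigenvalues involved are simple. Each statistic is a squared norm, so a single Gaussian random projection reduces the problem to averages of real random variables. No central limit theorem in a function space is needed, and no finite-dimensional truncation of the statistics. The original statement also says that the limit laws are always nondegenerate and continuous. This has exceptions, which we determine exactly. The bootstrap assertion holds in the exceptional cases too.

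**1. Introduction.** Two groups of curves are often compared through their Karhunen–Loève expansions

$$X^{(p)}=\mu^{(p)}+\sum_r\beta_r^{(p)}\gamma_r^{(p)},\qquad p=1,2.$$

One asks whether the groups share a mean, a principal component, the variance of a factor loading, or the span of the leading components. Benko, Härdle and Kneip (2009), henceforth BHK, proposed a bootstrap test for each question and applied their methods to implied volatilities. Their main result, Theorem 3, establishes consistency of the four bootstrap approximations.

The proof in BHK passes through finite dimensions twice. The covariance operator is first compressed to a matrix in order to expand its eigenelements. The statistics and their bootstrap versions are then truncated to finite quadratic forms, with errors that must be controlled uniformly in the sample size.

The shortest alternative known to us combines four general results:

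- the central limit theorem in Hilbert space, as in Dauxois, Pousse and Romain (1982);
- its bootstrap counterpart, for which see Giné and Zinn (1990) and, for dependent data, Politis and Romano (1994) and Dehling, Sharipov and Wendler (2015);
- differentiability of eigenelements, as in Cupidon et al. (2007) or Hsing and Eubank (2015, Chapter 5);
- the bootstrap delta method of van der Vaart and Wellner (1996, Theorem 3.9.11).

Holzmann and Wilk (2026, Remarks 4 and 7) give a recent account of the last two steps. This route is quick to state, but it leaves most of the work inside two infinite-dimensional limit theorems. Jirak and Wahl (2022) obtain quantitative one sample approximations for spectral projectors, under stronger moment conditions and with heavier tools.

Our proof keeps only the third ingredient, which takes a few lines to verify. The other three are avoided by means of the series

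$$W_g(y)=\sum_k g_k\langle y,e_k\rangle ,$$

where the $g_k$ are independent standard normal variables and $(\kappa_k,e_k)$ are the eigenpairs of the relevant covariance operator. For fixed $y$, the series is $N(0,\|y\|^2)$. Hence the Laplace transform of a squared norm is an average of characteristic functions of real variables. For fixed $g$, the series turns a normalized mean of random functions into a normalized mean of real variables, with limiting variance $\sum_k\kappa_kg_k^2$. The law of this variance is therefore the limit law of the squared norm. The same computation covers the sample and the resample, and it yields the limit in a form whose continuity is easy to decide.

The individual devices are not new. The Gaussian identity is classical [Schoenberg (1938)] and is known in physics as the Hubbard–Stratonovich transformation. Dümbgen and Zerial (2011, proof of Theorem 2.1) use it to pass from random projections to the law of a squared norm. Related linearizations of quadratic forms occur in the work on convergence rates that followed Götze (1979). The scalar bootstrap limit theorem is due to Bickel and Freedman (1981) and Singh (1981). From BHK we take the idea of expanding the bootstrap estimates around the population values. Our contribution is to combine these devices so that only one-dimensional limit theorems remain.

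Section 2 states the one sample expansions. Section 3 states the two sample theorem and compares it with the original. The Appendix contains all proofs, including those of the perturbation bound and the scalar bootstrap limit. As in Theorem 3 of BHK, the curves are fully observed. Their separate results on noisy discrete data and on pointwise normality are not treated here.

**2. Functional principal components and one sample expansions.** We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm in each of $\mathbb R$, $L^2[0,1]$ and $L^2([0,1]^2)$, and put $(u\otimes v)(t,s)=u(t)v(s)$. A kernel $B\in L^2([0,1]^2)$ is identified with its integral operator, so that $\|Bv\|\le\|B\|\,\|v\|$.

Let $X$ be a random element of $L^2[0,1]$ with $\mathrm E\|X\|^2<\infty$, mean $\mu$ and covariance $\Gamma=\mathrm E\{(X-\mu)\otimes(X-\mu)\}$. Denote the eigenvalues of $\Gamma$ by $\lambda_1\ge\lambda_2\ge\cdots$ and its orthonormal eigenfunctions by $\gamma_1,\gamma_2,\ldots$. If necessary, these are completed to a basis by functions in the null space of $\Gamma$, which are counted as coming last. The factor loadings are $\beta_s=\langle X-\mu,\gamma_s\rangle$.

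2.1. *Perturbation of a simple eigenvalue.* Put $\lambda_0=\infty$ and call $\lambda_r$ *simple* if

$$\rho_r=\min(\lambda_{r-1}-\lambda_r,\ \lambda_r-\lambda_{r+1})>0 .$$

In this case the operator $S_rv=\sum_{s\ne r}(\lambda_r-\lambda_s)^{-1}\langle v,\gamma_s\rangle\gamma_s$ satisfies

$$\|S_rv\|\le\|v\|/\rho_r,\qquad S_r\gamma_r=0,\qquad S_r(\lambda_r-\Gamma)v=v-\langle v,\gamma_r\rangle\gamma_r. \tag{1}$$

Bounds of the following kind are standard; compare Bosq (2000, Lemma 4.3) and Hall and Hosseini-Nasab (2006).

THEOREM 1. *Let $\lambda_r$ be simple, and let $\Gamma+B\in L^2([0,1]^2)$ be symmetric and nonnegative definite. Let $\tilde\lambda_r$ be its $r$th largest eigenvalue, and $\tilde\gamma_r$ a corresponding unit eigenfunction with $\langle\tilde\gamma_r,\gamma_r\rangle\ge0$. Then*

$$|\tilde\lambda_r-\lambda_r-\langle B\gamma_r,\gamma_r\rangle|\le\frac{6\|B\|^2}{\rho_r},\qquad \|\tilde\gamma_r-\gamma_r-S_rB\gamma_r\|\le\frac{10\|B\|^2}{\rho_r^2}.$$

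2.2. *Expansions for the sample and the resample.* Throughout, $\theta$ is one of the four parameters in Table 1. The last of them, $\Pi_L=\sum_{r\le L}\gamma_r\otimes\gamma_r$, is the projection onto the span of the first $L$ components.

TABLE 1. *Parameters and influence functions*

| $\theta$ | $\psi(X)$ | $\psi(X)=0$ a.s. if and only if, a.s., |
|---|---|---|
| $\mu$ | $X-\mu$ | $X=\mu$ |
| $\gamma_r$ | $\displaystyle\sum_{s\ne r}\frac{\beta_r\beta_s}{\lambda_r-\lambda_s}\gamma_s$ | $\beta_r\beta_s=0$ for all $s\ne r$ |
| $\lambda_r$ | $\beta_r^2-\lambda_r$ | $\beta_r^2=\lambda_r$ |
| $\Pi_L$ | $\displaystyle\sum_{r\le L<s}\frac{\beta_r\beta_s}{\lambda_r-\lambda_s}(\gamma_r\otimes\gamma_s+\gamma_s\otimes\gamma_r)$ | $\beta_r\beta_s=0$ for all $r\le L<s$ |

The third column follows from the second because the terms of each series are orthogonal.

ASSUMPTION A. If $\theta=\mu$, then $\mathrm E\|X\|^2<\infty$. In the other cases $\mathrm E\|X\|^4<\infty$. If $\theta$ is $\gamma_r$ or $\lambda_r$, then $\lambda_r$ is simple. If $\theta=\Pi_L$, then $\lambda_1,\ldots,\lambda_L$ are simple.

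Let $X_1,\ldots,X_m$ be independent copies of $X$, with sample mean $\hat\mu$ and sample covariance $\hat\Gamma=m^{-1}\sum_i(X_i-\hat\mu)\otimes(X_i-\hat\mu)$. Using these in place of $\mu$ and $\Gamma$ gives the estimate $\hat\theta$. The bootstrap estimate $\hat\theta^*$ is computed in the same way from $X_i^*=X_{I_i}$, where $I_1,\ldots,I_m$ are independent, uniform on $\{1,\ldots,m\}$ and independent of the data.

Eigenfunctions are chosen measurably. As in Section 2.1 of BHK, their signs satisfy $\langle\hat\gamma_r,\gamma_r\rangle\ge0$ and $\langle\hat\gamma_r^*,\hat\gamma_r\rangle\ge0$. The symbols $\mathcal O_p$ and $o_p$ refer to norms, under the joint law of the data and the resampling indices.

THEOREM 2. *Under Assumption A, $\mathrm E\psi(X)=0$, $\mathrm E\|\psi(X)\|^2<\infty$, and*

$$\hat\theta-\theta=\frac1m\sum_{i=1}^m\psi(X_i)+\mathcal O_p(m^{-1}),\qquad \hat\theta^*-\theta=\frac1m\sum_{i=1}^m\psi(X_i^*)+\mathcal O_p(m^{-1}).$$

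**3. Two sample inference.** Now take two independent i.i.d. samples $\mathcal X_p=\{X_1^{(p)},\ldots,X_{n_p}^{(p)}\}$, $p=1,2$, and resample them independently. A superscript $(p)$ indicates the population. Define

$$\Delta=\|\hat\theta^{(1)}-\theta^{(1)}-(\hat\theta^{(2)}-\theta^{(2)})\|^2,\qquad \Delta^*=\|\hat\theta^{(1)*}-\hat\theta^{(1)}-(\hat\theta^{(2)*}-\hat\theta^{(2)})\|^2 .$$

The rows of Table 1 give, in order, the quantities $\Delta_1$, $\Delta_{2,r}$, $\Delta_{3,r}$ and $\Delta_{4,L}$ of BHK. Under the hypothesis $\theta^{(1)}=\theta^{(2)}$, the variable $\Delta$ equals the test statistic $\|\hat\theta^{(1)}-\hat\theta^{(2)}\|^2$. We do not assume this hypothesis.

3.1. *Theoretical results.* Put $n=(n_1+n_2)/2$ and $Y_i^{(p)}=\psi^{(p)}(X_i^{(p)})$. Let $K$ be the Hilbert space in which $\theta$ lies. Under Assumption A and for $q_1,q_2>0$, the operator

$$Cy=\sum_{p=1}^2q_p^{-1}\,\mathrm E\{\langle Y_1^{(p)},y\rangle Y_1^{(p)}\},\qquad y\in K,$$

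is self-adjoint and nonnegative, with finite trace $\sum_pq_p^{-1}\mathrm E\|Y_1^{(p)}\|^2$. So $K$ has an orthonormal basis $(e_k)$ with $Ce_k=\kappa_ke_k$, where $\kappa_k\ge 0$ and $\sum_k\kappa_k<\infty$. For independent standard normal variables $g_k$, let $F$ be the law of

$$V=\sum_k\kappa_kg_k^2 .$$

THEOREM 3. *Let $\theta$ be any of $\mu$, $\gamma_r$, $\lambda_r$, $\Pi_L$, and let both populations satisfy Assumption A. Suppose that $n\to\infty$ and $n_p/n\to q_p>0$ for $p=1,2$. Then:*

(i) $n\Delta\xrightarrow{\mathcal L}F$.

(ii) *For every $\delta>0$,*

$$|P(n\Delta\ge\delta)-P(n\Delta^*\ge\delta\mid\mathcal X_1,\mathcal X_2)|=o_p(1).$$

(iii) *If both populations satisfy the condition in the last column of Table 1, then $F$ is the point mass at zero. In every other case $F$ has a density, and is thus nondegenerate and continuous.*

Assumption 1 of BHK includes finiteness of $\sum_{r,s}\mathrm E(\beta_r^2\beta_s^2)$, which equals $\mathrm E\|X-\mu\|^4$. Together with the eigenvalue conditions in each part of their Theorem 3, it therefore implies Assumption A. We do not need their conditions of a continuous covariance function, uniformly bounded eigenfunctions, convergence of $\sum_{q,s}\mathrm E(\beta_r^2\beta_q\beta_s)$, or $\lambda_{L+1}>0$.

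REMARK. BHK also orient eigenfunctions across the two samples. If $\langle\gamma_r^{(1)},\gamma_r^{(2)}\rangle>0$, as under the null hypothesis, our signs satisfy their rule $\langle\hat\gamma_r^{(1)},\hat\gamma_r^{(2)}\rangle\ge0$ with probability tending to one. If the two population eigenfunctions are orthogonal, the rules can conflict. We then keep the within-sample rule, on which the expansions in BHK also rely.

3.2. *Degenerate limits.* The statement in BHK asserts nondegeneracy and continuity without the exception in (iii). The exception cannot be removed. Take the trigonometric basis $(\gamma_s)$, an integer $M>\max(r,L)$, numbers $a_1>\cdots>a_M>0$ and independent symmetric signs $\varepsilon_s$. Give both populations one of the following laws.

(a) $X=0$. The limit for the mean is zero.

(b) $X=\sum_{s\le M}\varepsilon_sa_s\gamma_s$. Here $\beta_r^2=a_r^2=\lambda_r$, so the limit for $\lambda_r$ is zero.

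(c) $X=\varepsilon_1a_J\gamma_J$, with $J$ uniform on $\{1,\ldots,M\}$ and independent of $\varepsilon_1$. Here $\lambda_s=a_s^2/M$ for $s\le M$, and only one loading is nonzero at a time. The limits for $\gamma_r$ and $\Pi_L$ are zero.

Each example meets all hypotheses of the corresponding part of the original theorem. Thus Theorem 3 gives its convergence and bootstrap assertions in full, and its nondegeneracy and continuity assertions whenever they are true. For Gaussian curves, $\operatorname{Var}(\beta_r^2)=2\lambda_r^2$ and $\mathrm E(\beta_r^2\beta_s^2)=\lambda_r\lambda_s$ when $s\neq r$. No exception occurs for such curves if the rank of $\Gamma$ exceeds $\max(r,L)$.

## APPENDIX: MATHEMATICAL PROOFS

Besides basic integration theory, the spectral theorem and the Weierstrass approximation theorem, we use three textbook facts.

- The $r$th largest eigenvalues of two compact nonnegative self-adjoint operators differ by at most the operator norm of their difference. This is Weyl's inequality, an immediate consequence of the min–max formula.
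- The strong law of large numbers and the central limit theorem hold for i.i.d. *real* variables with finite mean and finite variance, respectively.
- A series of independent centered real variables with summable variances converges almost surely.

PROOF OF THEOREM 1. Drop the index $r$, and put $\eta=\tilde\lambda-\lambda$ and $d=\tilde\gamma-\gamma$. By Weyl's inequality, $B-\eta$ has operator norm at most $2\|B\|$. The two eigenvalue equations give

$$(\lambda-\Gamma)d=(B-\eta)\tilde\gamma. \tag{2}$$

Since $\gamma$ and $\tilde\gamma$ are unit vectors with nonnegative inner product, $\langle d,\gamma\rangle=-\|d\|^2/2$ and $\|d\|^2\le2$. Applying $S$ to (2) and using (1), we get

$$d+\tfrac12\|d\|^2\gamma=S(B-\eta)\tilde\gamma. \tag{3}$$

The left side has squared norm $\|d\|^2-\|d\|^4/4\ge\|d\|^2/2$. Hence $\|d\|\le2\sqrt2\,\|B\|/\rho$.

Now write $\tilde\gamma=\gamma+d$. The inner product of (2) with $\gamma$, and equation (3), become

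$$\eta-\langle B\gamma,\gamma\rangle=\langle(B-\eta)d,\gamma\rangle,\qquad d-SB\gamma=S(B-\eta)d-\tfrac12\|d\|^2\gamma .$$

The right sides are bounded in norm by $4\sqrt2\,\|B\|^2/\rho$ and $(4\sqrt2+4)\|B\|^2/\rho^2$. $\square$

PROOF OF THEOREM 2. For $\theta=\mu$ the expansions are exact, so assume $\mathrm E\|X\|^4<\infty$. Let a tilde refer to either the sample or the resample.

Suppose that $f(X)$ is centered and square integrable, with values in a Hilbert space. For $i\ne j$, the expectation $\mathrm E\langle f(\tilde X_i),f(\tilde X_j)\rangle$ is zero for the sample. For the resample it is $m^{-1}\mathrm E\|f(X)\|^2$, because $P(I_i=I_j)=1/m$. In both cases,

$$\mathrm E\Big\|\frac1m\sum_if(\tilde X_i)\Big\|^2\le\frac2m\,\mathrm E\|f(X)\|^2 .$$

Apply this to $x-\mu$ and to $U(x)=(x-\mu)\otimes(x-\mu)-\Gamma$. In the identity

$$\tilde\Gamma-\Gamma=\frac1m\sum_iU(\tilde X_i)-(\tilde\mu-\mu)\otimes(\tilde\mu-\mu),$$

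the first term is then $\mathcal O_p(m^{-1/2})$ and the second is $\mathcal O_p(m^{-1})$.

The influence functions of $\lambda_r$ and $\gamma_r$ in Table 1 equal $\langle U(X)\gamma_r,\gamma_r\rangle$ and $S_rU(X)\gamma_r$. They are bounded linear images of $U(X)$, hence centered and square integrable. Theorem 1 with $B=\tilde\Gamma-\Gamma$ gives their expansions, with $\hat\gamma_r^*$ oriented towards $\gamma_r$. This version of $\hat\gamma_r^*$ and $\hat\gamma_r$ both tend to $\gamma_r$ in probability. With probability tending to one their inner product is therefore positive, and the orientation is the prescribed one.

For $\Pi_L$, put $d_r=\tilde\gamma_r-\gamma_r=\mathcal O_p(m^{-1/2})$ and sum

$$\tilde\gamma_r\otimes\tilde\gamma_r-\gamma_r\otimes\gamma_r=d_r\otimes\gamma_r+\gamma_r\otimes d_r+\mathcal O_p(m^{-1})$$

over $r\le L$. Inserting the expansions of the $d_r$ gives an influence function that is again a bounded linear image of $U(X)$. Its terms $(r,s)$ and $(s,r)$ cancel when both indices are at most $L$, which leaves the last row of Table 1. $\square$

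PROOF OF THEOREM 3. Write $\mathrm E^*$ and $P^*$ for expectation and probability given the data. The assertions depend only on the joint law for each $n$, so we may take the samples to be initial segments of two infinite sequences. With bars denoting averages, put

$$A_n=\sqrt n\,(\bar Y^{(1)}-\bar Y^{(2)}),\qquad A_n^*=\sqrt n\,\{\bar Y^{(1)*}-\bar Y^{(1)}-(\bar Y^{(2)*}-\bar Y^{(2)})\}.$$

By Theorem 2,

$$n\Delta=\|A_n+o_p(1)\|^2,\qquad n\Delta^*=\|A_n^*+o_p(1)\|^2. \tag{4}$$

*Step 1: real variables.* Let $\xi_1,\xi_2,\ldots$ be i.i.d. real variables with mean zero and variance $v\in[0,\infty)$, and put $b_j=(\xi_j-\bar\xi)/\sqrt m$ for $j\le m$. Then $\sum_jb_j=0$. Almost surely, the strong law gives $\sum_jb_j^2\to v$ and $\xi_m^2/m\to0$, and the latter implies $\max_j|b_j|\to0$. Since $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le|x|^3$, it follows that almost surely, as $m\to\infty$ and $u\to t$,

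$$\mathrm E^*e^{\mathrm iu\sqrt m(\bar\xi^*-\bar\xi)}=\Big(\frac1m\sum_{j=1}^me^{\mathrm iub_j}\Big)^m=\Big(1-\frac{t^2v+o(1)}{2m}\Big)^m\to e^{-t^2v/2}. \tag{5}$$

*Step 2: the random projection.* Take $g=(g_k)$ independent of everything else, and let $\mathrm E_g$ denote integration over $g$. For $y\in K$ set

$$W_g(y)=\sum_kg_k\langle y,e_k\rangle$$

where the series converges, and $W_g(y)=0$ elsewhere. This function is jointly measurable. For each $g$, the set of convergence is a linear subspace on which $W_g$ is linear.

First fix $y$. The series converges for almost every $g$, and its sum is $N(0,\|y\|^2)$. Thus

$$e^{-t^2\|y\|^2/2}=\mathrm E_g\,e^{\mathrm itW_g(y)},\qquad t\in\mathbb R. \tag{6}$$

Next fix $g$, and consider the finite measure $\nu=\sum_pq_p^{-1}\mathcal L(Y_1^{(p)})$ on $K$. By the choice of the basis, the functions $y\mapsto\langle y,e_k\rangle$ are orthogonal in $L^2(\nu)$, with squared norms $\kappa_k$. For almost every $g$ we have $V=\sum_k\kappa_kg_k^2<\infty$, so the series converges in $L^2(\nu)$. For almost every $g$ it also converges $\nu$-almost everywhere, by Fubini's theorem. The two limits agree, and $\int W_g^2\,d\nu=V$.

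For such $g$, the variables $\xi_i^{(p)}=W_g(Y_i^{(p)})$ form two independent i.i.d. real sequences. They are centered, being $L^2$ limits of centered variables, and their variances satisfy $v_1/q_1+v_2/q_2=V$. By linearity, almost surely,

$$W_g(A_n)=\sqrt n\,(\bar\xi^{(1)}-\bar\xi^{(2)}),\qquad W_g(A_n^*)=\sqrt n\,\{\bar\xi^{(1)*}-\bar\xi^{(1)}-(\bar\xi^{(2)*}-\bar\xi^{(2)})\}.$$

Apply the scalar central limit theorem to each sample, and (5) with $m=n_p$ and $u=\pm t\sqrt{n/n_p}$ to each resample. By independence,

$$\mathrm E\,e^{\mathrm itW_g(A_n)}\to e^{-t^2V/2},\qquad \mathrm E^*e^{\mathrm itW_g(A_n^*)}\to e^{-t^2V/2}\quad\text{a.s.}$$

Now integrate over $g$. By (6), Fubini's theorem and bounded convergence, for each $t$,

$$\mathrm E\,e^{-t^2\|A_n\|^2/2}\to\mathrm E_g\,e^{-t^2V/2},\qquad \mathrm E^*e^{-t^2\|A_n^*\|^2/2}\to\mathrm E_g\,e^{-t^2V/2}\quad\text{a.s.} \tag{7}$$

*Step 3: distribution functions.* By the formula for the trace of $C$, all $\kappa_k$ vanish exactly when $Y_1^{(1)}=Y_1^{(2)}=0$ almost surely. In that case $V=0$. Otherwise some summand $\kappa_kg_k^2$ has a density and is independent of the rest, so $V$ has a density. This proves (iii), and shows that $V$ never has an atom at a point $\delta>0$.

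For $j=0,1,2,\ldots$, the function $y\mapsto e^{-j\|y\|^2}$ is bounded and uniformly continuous. Hence (4) gives

$$\mathrm E\big|\mathrm E^*e^{-jn\Delta^*}-\mathrm E^*e^{-j\|A_n^*\|^2}\big|\le\mathrm E\big|e^{-jn\Delta^*}-e^{-j\|A_n^*\|^2}\big|\to0,$$

and likewise $\mathrm E|e^{-jn\Delta}-e^{-j\|A_n\|^2}|\to0$. Taking $t^2=2j$ in (7), we obtain

$$\mathrm Ef(e^{-n\Delta})\to\mathrm E_gf(e^{-V}),\qquad \mathrm E^*f(e^{-n\Delta^*})\xrightarrow{P}\mathrm E_gf(e^{-V})$$

for every polynomial $f$. By uniform approximation, the same holds for every continuous $f$ on $[0,1]$.

Fix $\delta>0$. Since $P(V=\delta)=0$, the indicator of $[0,e^{-\delta}]$ lies between two continuous functions whose expectations at $e^{-V}$ are arbitrarily close. Therefore

$$P(n\Delta\ge\delta)\to P(V\ge\delta),\qquad P^*(n\Delta^*\ge\delta)\xrightarrow{P}P(V\ge\delta).$$

The first relation is trivial for $\delta\le0$, so it proves (i). The two together prove (ii). $\square$
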